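\documentclass{amsart}
\usepackage{amssymb,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diff}{\mathop{}\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title[Optimal Memory Lifetimes of Plasticity Kernels]{Optimal Memory Lifetimes of Plasticity Kernels in Stochastic Neural Networks with Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
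A slow plasticity rule is usually described by the averaged differential equation of the synaptic weights. This equation does not say how long a memory survives spontaneous activity. We look for the longest lifetime among all mechanisms having a given averaged response to a given family of stimulations. The setting is a finite recurrent network of stochastic neurons with reset, whose firing rates are smooth and bounded away from zero and infinity. The mechanism may observe only some of the neurons.

Let $\eps$ be the learning rate. A mechanism that keeps this response at all ages, whatever its internal variables, loses a memory before time $\exp((V^+{+}o(1))/\eps)$. Here $V^+$ is the least relative entropy, with respect to spontaneous activity, of the observed spike trains of a stimulation that erases the memory. Conversely, we construct $\eps$-dependent plasticity kernels with the same response which keep the memory until time $\exp((V^-{-}o(1))/\eps)$, where $V^-{>}0$ is a relaxed version of this cost. The two constants are equal, and given by an integral formula, for a scalar weight that stimulations can move in both directions. Under a local controllability condition they are also equal for all but countably many domains of a nested family, and this applies to the filtered model of Robert and Vignoud. For a single plastic synapse, the optimal kernel uses only the pre- and post-synaptic spike trains.
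\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Memories are believed to be stored in the strengths of synapses. These strengths are driven by spikes, and neurons keep firing at random when nothing is being learned. A synapse that responds to a stimulus will therefore also respond, sooner or later, to noise. This is a form of the \emph{stability--plasticity dilemma}~\cite{CG}. We compute the best possible compromise in a class of stochastic networks.

\subsection{Plasticity Kernels and Averaged Dynamics}
Robert and Vignoud~\cite{RV1} define a \emph{plasticity kernel} as an arbitrary non-anticipating functional of the pre- and post-synaptic spike trains. Pair-based, triplet-based and calcium-based rules are examples. When the learning rate $\eps$ is small, the synaptic variables follow, on the timescale $1/\eps$, the ODE obtained by replacing the kernel by its mean~\cite{RV2,RV3}. Rules are then classified according to this ODE~\cite{RV4}. Under a stimulation $z$ it reads
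\[
\dot y=F(y,z).
\]
We regard $F$ as the task of the rule: it says what is learned from each stimulation, and how fast.

\subsection{The Lifetime of a Memory}
A memory is a stable equilibrium $y^*$ of the resting dynamics $F(\cdot,z_0)$. Its lifetime $\tau$ is the time needed by the stochastic system, at rest, to leave a neighborhood of $y^*$. Many kernels have the same $F$, and $F$ does not determine $\tau$. Since the kernels form a well-defined class, one can ask for the best lifetime over all of them.

There is a natural obstruction. A synapse sees only spikes. If spontaneous activity happens to imitate a stimulation $z$ for long enough, every rule with response $F$ has to learn from it. The probability of such an imitation decays exponentially with its duration, at a rate $J(y,z)$ which is a relative entropy. We show that this is the only obstruction, under the conditions listed in Section~\ref{sec:contrib}. For example, for a scalar weight that can be pushed in both directions, the best possible limit of $\eps\log\tau$ for the exit from $(c_-,c_+)$ is
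\begin{equation}\label{eq:1D}
\min\left(\int_{y^*}^{c_+}\inf_{z:F(y,z)>0}\frac{J(y,z)}{F(y,z)}\diff y,\ \int_{c_-}^{y^*}\inf_{z:F(y,z)<0}\frac{J(y,z)}{|F(y,z)|}\diff y\right).
\end{equation}

\subsection{Memory Lifetimes in the Literature}
Retention times of particular spike-driven rules have been computed by simulation and diffusion approximations~\cite{BvR,HGB,SAKL}. For a given slow-fast system, exit times are the subject of large deviation theory~\cite{FW,Kifer}. Another line of work considers synapses overwritten by a stream of random patterns~\cite{FDA,BF,Helson}. In that setting Lahiri and Ganguli~\cite{LG} bound the performance of all finite-state Markov synapses. Elliott and Lagogiannis~\cite{EL} reduce the fluctuations of a spike-timing rule by integrating several signals before changing the weight. Gating learning by a test of match is an idea of~\cite{CG}, and spike-timing rules are derived from likelihoods in~\cite{PTBG}. We know of no earlier determination of the optimal lifetime over all spike-driven rules with a prescribed averaged dynamics.

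The closest mathematical results are in sequential statistics. Lorden~\cite{Lorden} and Lai~\cite{Lai} show that the logarithm of the time to false alarm of a change detector is asymptotically at most its delay multiplied by a relative entropy. See~\cite{Fuh} for hidden Markov models. Our upper bound follows their change of measure scheme. Our tests are in the spirit of Stein's lemma and of Hoeffding~\cite{Hoeffding}. In our problem a whole controlled dynamical system is prescribed instead of a delay, and its state feeds back on the law of the observations.

\subsection{Contributions}\label{sec:contrib}
The network is finite, neurons are reset after a spike, and firing rates are smooth and bounded above and below. The function $F$ comes from a Lipschitz mean drift that is determined by the law of the observed spikes. This holds for the rules of~\cite{RV1} with exponentially decaying STDP curves, see Proposition~\ref{prop:regular}.
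\begin{enumerate}
\item Theorem~\ref{th:upper} bounds the lifetime of \emph{every} mechanism that has the response $F$ at all ages. Nothing is assumed about its internal variables, its memory or its intrinsic noise.
\item Theorem~\ref{th:lower} constructs plasticity kernels with response $F$ and gives a lower bound on their lifetime. It covers the exponential filtering of~\cite{RV1}.
\item Theorem~\ref{th:blind} shows that, when the weight moves only through the kernel and the response is prescribed for all parameters of the network, the optimal kernel needs no knowledge of the weight.
\item The two bounds coincide in the cases of Propositions~\ref{prop:1D} and~\ref{prop:control}. Corollary~\ref{cor:size} is an explicit limit on the stability of additive rules, with a constant that does not depend on the size of the network.
\end{enumerate}
The optimal kernels depend on $\eps$ and use the likelihood of the model. They show that the bound is sharp, and are not proposed as biochemical models. With several plastic synapses they use all the observed neurons, so they are not local to each synapse. The upper bound applies to local rules in all cases.

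Section~\ref{sec:model} gives the model and the theorems. They are proved in Sections~\ref{sec:lik}--\ref{sec:opt}, and Section~\ref{sec:ex} contains the examples.

\section{A Model of Slow Plasticity}\label{sec:model}
\subsection{Definitions and Notations}
Let $G$ be a finite set of neurons. A \emph{parameter} $u=((w_{ji}),\theta)$ consists of synaptic weights, with $w_{ii}=0$, and of an external input $\theta$. It belongs to a compact convex set $U$ of a Euclidean space. Let $(\mathcal P_i)_{i\in G}$ be independent Poisson processes on $\R_+^2$ with rate~$1$. The filtration $(\cF_t)$ is generated by these processes and by an independent random element $\xi$, which is $\cF_0$-measurable. Given a predictable $U$-valued process $(u(t))$, the membrane potentials and the spike trains are defined by $X(0)=0$ and
\begin{equation}\label{eq:net}
\begin{cases}
\diff X_i(t)=-X_i(t)\diff t+\sum_{j}w_{ji}(t)\,\cN_j(\diff t)-X_i(t-)\,\cN_i(\diff t),\\
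\cN_i(\diff t)=\mathcal P_i\big((0,\beta_i(X_i(t-),\theta(t))],\diff t\big).
\end{cases}
\end{equation}
This is the network of~\cite{RV1} with $g(x)=x$, a model of Galves--L\"ocherbach type~\cite{GL}. Throughout the paper the functions $\beta_i$ are $\mathcal C^1$ with bounded first derivatives, and
\begin{equation}\label{eq:rates}
0<\nu\le\beta_i\le B<\infty.
\end{equation}
We write $\cN(A)$ for the total number of spikes at times in $A$, and $\P^u$ for the law of the network when $u(t)\equiv u$.

A non-empty set $O\subset G$ of neurons is \emph{observed}, and $\cN_O$ is the family of their spike trains. For a single plastic synapse, $O$ consists of its pre- and post-synaptic neurons. Let $p_t^u$ be the density of $\cN_O$ on $(0,t]$ under $\P^u$, with respect to Poisson processes with rate~$1$, and let
\[
\Lambda_t(u'|u)=\log\big(p_t^{u'}/p_t^{u}\big)(\cN_O).
\]
\begin{proposition}[Entropy Rate]\label{prop:h}
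There is a continuous function $h\ge0$ on $U^2$, with $h(u|u)=0$, such that
\[
\lim_{t\to\infty}\ \sup_{u,u'\in U}\E^{u'}\left|\frac{\Lambda_t(u'|u)}{t}-h(u'|u)\right|=0.
\]
\end{proposition}
See~\cite{Leroux} for the analogous result for finite hidden Markov chains.

\subsection{Mechanisms and Experiments}
The slow variable $Y\in\R^q$ contains the plastic weights and possibly other quantities. A family of \emph{experiments} is a compact metric space $\cZ$ with a distinguished point $z_0$, the resting condition, together with a map $\kappa:\R^q\times\cZ\to U$. In experiment $z$ the parameter of the network is
\[
u(t)=\kappa(Y(t-),z).
\]
A \emph{stimulation} has the form $\kappa(y,z)=(w(y),\theta_z)$. A \emph{clamp} at $u$ is an experiment with $\kappa(\cdot,z)\equiv u$: the synapse is shown the spikes of a network whose parameter is imposed.

\begin{definition}[Mechanism]
A mechanism is given, for each $\eps>0$, by a c\`adl\`ag process $(Y(t))$ such that $Y(t)$ is a measurable function of $\xi$ and of the restriction of $\cN_O$ to $(0,t]$. This function does not depend on the experiment.
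\end{definition}
Since the rates are bounded, the closed loop is constructed spike after spike. The element $\xi$ can carry any intrinsic noise. The main examples are the solutions of
\begin{equation}\label{eq:Y}
\diff Y(t)=\eps\,b(Y(t))\diff t+\eps\,\sigma(Y(t-))\,\Gamma(\cN_O)(\diff t),
\end{equation}
where $\Gamma$ is a \emph{plasticity kernel}, that is, a measurable non-anticipating map from spike trains to $\R^\ell$-valued Radon measures on $\R_+$.
\begin{itemize}
\item The filtered model of~\cite{RV1} has $Y=(\Omega_p,\Omega_d,W)$, $\sigma\Gamma=(\Gamma_p,\Gamma_d,0)$ and
\begin{equation}\label{eq:filter}
b(\omega_p,\omega_d,w)=\big({-}\alpha\omega_p,\,-\alpha\omega_d,\,M(\omega_p,\omega_d,w)\big).
\end{equation}
\item Models without filtering have $Y=W$ and $b=0$, with $\sigma=(1,-1)$ for an additive rule and $\sigma(w)=(A_p{-}w,A_d{-}w)$ for a multiplicative one.
\end{itemize}
Locally Lipschitz coefficients are truncated outside a large ball, so that they satisfy the assumptions below. The averaged dynamics is specified by a \emph{mean drift} $\Psi:U\to\R^\ell$. We set
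\begin{equation}\label{eq:FJ}
F(y,z)=b(y)+\sigma(y)\Psi(\kappa(y,z)),\qquad J(y,z)=h\big(\kappa(y,z)\,|\,\kappa(y,z_0)\big).
\end{equation}

\medskip\noindent{\bf Assumptions A}
\begin{enumerate}
\item[(a)] {\sc Coefficients.} The functions $b$ and $\sigma$ are bounded and Lipschitz. The map $\kappa$ is continuous, and Lipschitz in $y$ uniformly in $z$.
\item[(b)] {\sc Mean Drift.} The function $\Psi$ is Lipschitz and \emph{observable}: $h(u'|u)=0$ implies $\Psi(u')=\Psi(u)$.
\item[(c)] {\sc Memory.} $Y(0)=y^*$ is an asymptotically stable equilibrium of $F(\cdot,z_0)$. The set $D$ is bounded and open, contains $y^*$, and is included in the basin of attraction of $y^*$.
\end{enumerate}
We denote by $\P$ the law at rest. The \emph{lifetime} is $\tau=\inf\{t:Y(t)\notin D\}$.

A \emph{protocol} is a function $\zeta:[0,H]\to\cZ$, for some $H>0$, which is piecewise constant with finitely many pieces. Let $(\varphi^\zeta_s(y))$ be the solution of $\dot y=F(y,\zeta(s))$ starting from $y$. Under $\P^{t_0,\zeta}$ the network is at rest until time $t_0$, and is then in experiment $\zeta(\eps(t{-}t_0))$ at time $t$. For $\delta>0$, consider the event
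\[
\cA(t_0,\zeta,\delta)=\Big\{\sup_{s\le H}\big|Y(t_0{+}s/\eps)-\varphi^\zeta_s(Y(t_0))\big|\le\delta\Big\}.
\]
\begin{definition}\label{def:impl}
A mechanism \emph{implements} $F$ if, for every protocol $\zeta$ and every $\delta>0$,
\[
\lim_{\eps\to0}\ \inf_{t_0\ge0}\P^{t_0,\zeta}\big(\cA(t_0,\zeta,\delta)\big)=1.
\]
\end{definition}
The infimum over $t_0$ says that the mechanism remains plastic at all ages. Without it, a synapse could keep its memory by freezing. The classical rules have this property. They are \emph{regular} in the sense of Definition~\ref{def:regular} of the Appendix, which asks for polynomial growth and exponentially fading memory.

\begin{proposition}[Classical Rules]\label{prop:regular}
If $\Gamma$ is a regular kernel, then
\[
\Psi(u)=\lim_{k\to\infty}\E^u\big[\Gamma(\cN_O)((k,k{+}1])\big]
\]
exists and satisfies Assumption~A-(b). For any family of experiments and any coefficients satisfying Assumption~A-(a), the mechanism~\eqref{eq:Y} implements $F$.
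\end{proposition}

\subsection{Main Results}
The \emph{cost} of a protocol started from $y$ is
\[
I(y,\zeta)=\int_0^H J\big(\varphi^\zeta_s(y),\zeta(s)\big)\diff s.
\]
Resting has no cost. With $\inf\emptyset=\infty$, the cost of erasing the memory is measured by
\begin{align*}
V^+(D)&=\sup_{y\in\overline D}\ \inf\big\{I(y,\zeta):\varphi^\zeta_H(y)\notin\overline D\big\},\\
V^-(D)&=\lim_{\rho\downarrow0}\ \inf\big\{I(y,\zeta):|y-y^*|\le\rho,\ \dist(\varphi^\zeta_H(y),D^c)\le\rho\big\}.
\end{align*}
Clearly $V^-(D)\le V^+(D)$. If $\overline D$ is in the basin of $y^*$, the supremum in $V^+(D)$ is attained at $y^*$, since resting brings every point close to $y^*$.

\begin{theorem}[Entropy Bound]\label{th:upper}
Under Assumptions~A, every mechanism that implements $F$ satisfies
\[
\lim_{\eps\to0}\P\big(\tau>e^{a/\eps}\big)=0\quad\text{for all }a>V^+(D).
\]
\end{theorem}

\begin{theorem}[Optimal Kernels]\label{th:lower}
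Under Assumptions~A, $V^-(D)>0$. There are plasticity kernels $\Gamma^\eps$, not depending on $D$ and with densities in $\Psi(U)$, such that the mechanism~\eqref{eq:Y} implements $F$ and
\[
\lim_{\eps\to0}\P\big(\tau\le e^{a/\eps}\big)=0\quad\text{for all }a<V^-(D).
\]
\end{theorem}
When $V^-(D)=V^+(D)=V$, these kernels satisfy $\eps\log\tau\to V$ in probability, and no mechanism implementing $F$ does better. Their coordinates are non-negative if those of $\Psi$ are. For a single synapse they are then plasticity kernels in the exact sense of~\cite{RV1}.

The kernels of Theorem~\ref{th:lower} use the current value of $Y$, which is a function of past spikes. The classical kernels do not. In the following case this knowledge is not needed.

\begin{theorem}[Optimal Kernels with Short Memory]\label{th:blind}
Suppose that Assumptions~A hold, that $b=0$, and that $\cZ$ contains a clamp at every $u\in U$. The conclusions of Theorem~\ref{th:lower} then hold for kernels with densities in $\Psi(U)\cup\{0\}$, whose value at time $t$ depends only on $t$ and on the observed spikes in $(t{-}2T,t]$, with $T\le\eps^{-1/3}$. The same kernels work for all $\sigma$, $\kappa$, $y^*$ and $D$ satisfying these assumptions.
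\end{theorem}
In particular the same kernels serve for every resting input allowed by $U$.

\section{Likelihoods of Spike Trains}\label{sec:lik}
Constants $C$ and $c$ depend only on the model and may change from line to line. Constants $C_r$ also depend on $r$.

Whatever the parameter process, the spikes are contained in a Poisson process with rate $B|G|$. For a deterministic $f\ge0$ supported by $(t_0,\infty)$,
\begin{equation}\label{eq:laplace}
\E\Big[\exp\Big(\int f\diff\cN\Big)\,\Big|\,\cF_{t_0}\Big]\le\exp\Big(B|G|\int(e^{f(s)}-1)\diff s\Big).
\end{equation}
For $t\ge t_0$, Relation~\eqref{eq:net} gives
\begin{equation}\label{eq:Xbound}
|X(t)|\le|X(t_0)|e^{-(t-t_0)}+C\int_{(t_0,t]}e^{-(t-s)}\cN(\diff s).
\end{equation}
Hence $|X(t)|\le CS(t)$ with $S(t)=\int_{(0,t]}e^{-(t-s)}\cN(\diff s)$, and for every $r>0$,
\begin{equation}\label{eq:moments}
\sup_{t\ge0}\E\big[e^{rS(t)}\big]\le C_r,\qquad\sup_{t\ge t_0}\E\big[e^{r|X(t)|}\mid\cF_{t_0}\big]\le C_re^{r|X(t_0)|}.
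\end{equation}

\begin{lemma}[Coupling]\label{lem:coupling}
Consider two networks with the same constant parameter, driven by the same Poisson processes, with arbitrary states at time $t_0$. Their spikes agree after time $t_0{+}s$, except on an event of conditional probability at most $Ce^{-cs}$.
\end{lemma}
\begin{proof}
In each unit time interval, independently and with a fixed positive probability, every $\mathcal P_i$ has exactly one point of height at most $B$, and this height is at most $\nu$. The two networks then have the same spikes in this interval, and every neuron is reset. They coincide from the end of the interval onwards.
\end{proof}

Fix $t_0$ and condition on $\cF_{t_0}$. Along a configuration $m$ of spikes in $(t_0,t_0{+}t]$, the intensities $\lambda_i(s)=\beta_i(X_i(s-),\theta(s))$ are functions of $m$. The conditional law $P$ of $\cN$ has the density (see~\cite{Bremaud})
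\[
\cL(m)=\exp\sum_{i\in G}\Big(\int\log\lambda_i(s)\,m_i(\diff s)+\int(1-\lambda_i(s))\diff s\Big).
\]
Cut $(t_0,t_0{+}t]$ into blocks $(t_k,t_{k+1}]$ of lengths at least $T\ge1$, and choose $\cF_{t_0}$-measurable parameters $u_k$. The \emph{restarted network} has parameter $u_k$ on block $k$, and its potentials are set to $0$ at the beginning of each block. Its law is $\widehat P$ and its density is $\widehat\cL$. Under $\widehat P$ the blocks are independent, and block $k$ has law $\P^{u_k}$.

The next lemma transfers exponentially small probabilities between the two laws. See~\cite{ACD} for this use of H\"older's inequality.

\begin{lemma}[Comparison]\label{lem:comp}
Let $0\le\delta\le1$, and let $\cG$ be the set of configurations along which $|u(s)-u_k|\le\delta$ on block $k$, for all $k$. For $r>1$, the norm of $\mathbf 1_\cG\exp|\log(\cL/\widehat\cL)|$ in $L^r(P)$ and in $L^r(\widehat P)$ is at most
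\[
K_r=\exp\big(C|X(t_0)|+C_rt(\delta+1/T)\big).
\]
Consequently, for any event $E$,
\begin{equation}\label{eq:transfer}
P(E\cap\cG)\le K_r\widehat P(E)^{1-1/r},\qquad\widehat P(E\cap\cG)\le K_rP(E)^{1-1/r}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $m\in\cG$ and $s$ in block $k$. Let $S_i(s)$ be the sum of $e^{-(s-v)}$ over the spikes $v<s$ of the block that come after the last spike of $i$ before $s$, if there is one. The potentials of $i$ in the two networks differ at $s-$ by at most
\[
\delta S_i(s)+|X_i(t_k)|\,e^{-(s-t_k)}\,\mathbf 1_{\{m_i((t_k,s))=0\}}.
\]
The integral of $S_i$ over the block is at most the number of spikes in the block. The same is true of the sum of $S_i$ over the spikes of $i$, because the reset prevents a spike from being counted twice. The functions $\beta_i$ and $\log\beta_i$ are Lipschitz, so
\[
|\log(\cL/\widehat\cL)|\le C\delta\big(t+m((t_0,t_0{+}t])\big)+C\sum_k|X(t_k)|.
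\]
By Relation~\eqref{eq:Xbound}, this is at most $C|X(t_0)|+C\delta t+\int f\diff m$, where
\[
f(s)=C\delta+C\sum_{k:t_k\ge s}e^{-(t_k-s)}.
\]
We have $f\le C$ and $\int f\le Ct(\delta+1/T)$. Relation~\eqref{eq:laplace} holds under both laws and gives the bound on the norms. H\"older's inequality gives Relation~\eqref{eq:transfer}.
\end{proof}

Take a single block of length between $T$ and $2T$, with parameter $u$, and $\delta=1/T$, $r=2$. For an event $E$ of this block we obtain
\begin{equation}\label{eq:oneblock}
P(E\cap\cG)\le Ce^{C|X(t_0)|}\,\P^u(E)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
The density $\cL$ is the product of the factors of the observed neurons and of those of the hidden neurons. For fixed observed spikes, the second product is a probability density in the hidden spikes. The logarithm of the first is bounded by $C(t+\cN_O((0,t]))$ in absolute value. Integrating over the hidden spikes, we see that $p^u_t$ is positive and continuous in $u$, and that
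\begin{equation}\label{eq:LLRbound}
|\Lambda_t(u'|u)|\le C\big(t+\cN_O((0,t])\big).
\end{equation}

Cut $(0,t]$ into blocks of length $T$, the last one having a length in $[T,2T)$. For $v\in U$, let $\hat p^v$ be the density of $\cN_O$ in the restarted network with all parameters equal to $v$, and let $\Delta^v=\log(p^v_t/\hat p^v)$. The ratios $p_t^v/\hat p^v$ and $\hat p^v/p_t^v$ are the conditional expectations, given $\cN_O$, of $\cL/\widehat\cL$ under $\widehat P$ and of $\widehat\cL/\cL$ under $P=\P^v$. Jensen's inequality and Lemma~\ref{lem:comp} with $\delta=0$ give
\[
\E^v\big[e^{r|\Delta^v|}\big]\le\widehat E\big[(\cL/\widehat\cL)^{r+1}\big]+E\big[(\widehat\cL/\cL)^{r}\big]\le\exp(C_rt/T).
\]
By Relation~\eqref{eq:rates}, the relative entropy of $\P^{u'}$ with respect to $\P^v$ on $(0,t]$ is at most $Ct$. The entropy inequality then yields
\[
\E^{u'}|\Delta^v|\le t\,(C/r+C_r/T).
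\]
Optimizing in $r$, the right-hand side is at most $t\,e(T)$, with $e(T)\to0$ as $T\to\infty$.

The variable $\Lambda_t(u'|u)-\Delta^{u'}+\Delta^u$ is the sum of the log-likelihood ratios of the separate blocks. By Relation~\eqref{eq:LLRbound}, these terms have second moments at most $CT^2$. By Lemma~\ref{lem:coupling} and the Cauchy--Schwarz inequality, under $\P^{u'}$ their means converge and their covariances decay geometrically, uniformly in $(u,u')$. The last block is negligible. So there are constants $h_T(u'|u)$ such that
\[
\limsup_{t\to\infty}\ \sup_{u,u'}\E^{u'}\big|\Lambda_t(u'|u)/t-h_T(u'|u)\big|\le2e(T).
\]
Thus $(h_T)$ is a Cauchy family for the uniform norm, and its limit $h$ has the required property. It is the uniform limit of the functions $\E^{u'}[\Lambda_t(u'|u)]/t$. These are non-negative, vanish for $u=u'$, and are continuous by dominated convergence.
\end{proof}

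\section{The Entropy Bound}\label{sec:upper}
We first show that, if a protocol is learned with probability $1/2$, then spontaneous activity has the same effect with a probability controlled by the cost.

\begin{lemma}[Imitation]\label{lem:imit}
Let $\zeta$ be a protocol and $\eta,R,\delta_0>0$. There are $\delta\in(0,\delta_0)$ and $\eps_0>0$ such that the following holds for every mechanism, every $\eps<\eps_0$ and every $t_0$, with $\cA=\cA(t_0,\zeta,\delta)$. On the event
\[
\big\{|X(t_0)|\le R,\ \P^{t_0,\zeta}(\cA\mid\cF_{t_0})\ge1/2\big\},
\]
we have $\P(\cA\mid\cF_{t_0})\ge\exp\big({-}(I(Y(t_0),\zeta)+\eta)/\eps\big)$.
\end{lemma}
\begin{proof}
Condition on $\cF_{t_0}$, and let $Q$ and $P$ be the conditional laws under the protocol and at rest. Write $y=Y(t_0)$ and $I=I(y,\zeta)$. Note that $I\le H\sup h$. The event $\cA$ is the same set of observed configurations under $Q$ and $P$.

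Let $L\ge1$ be a Lipschitz constant of $\kappa$ in $y$, let $T$ be large, and put $\delta=1/(2LT)$. For small $\eps$, cut $(t_0,t_0{+}H/\eps]$ into blocks $(t_k,t_{k+1}]$ with lengths $T_k\in[T,2T]$, on each of which the protocol has a constant value $z^k$. Define
\[
y_k=\varphi^\zeta_{\eps(t_k-t_0)}(y),\qquad u'_k=\kappa(y_k,z^k),\qquad u_k=\kappa(y_k,z_0).
\]
On $\cA$, and for small $\eps$, the process $Y$ stays within $2\delta$ of $y_k$ on block $k$. The parameter is then within $1/T$ of $u'_k$ under $Q$, and of $u_k$ under $P$. Let $\widehat Q$ and $\widehat P$ be the corresponding restarted laws.

Let $\Lambda^k$ be $\Lambda_{T_k}(u'_k|u_k)$ evaluated on block $k$. Apply Relation~\eqref{eq:oneblock} at time $t_k$, together with Relation~\eqref{eq:moments} and Proposition~\ref{prop:h}. For every $\eta'>0$,
\[
Q\big(\cA\cap\{|\Lambda^k/T_k-h(u'_k|u_k)|>\eta'\}\big)\longrightarrow0\quad\text{as }T\to\infty,
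\]
uniformly in $k$, $t_0$, the mechanism and small $\eps$. The second moments of $\Lambda^k/T_k$ are bounded by Relation~\eqref{eq:LLRbound}. Hence $E_Q[\mathbf 1_\cA|\Lamb	da^k/T_k-h(u'_k|u_k)|]$ also tends to $0$ uniformly. The Riemann sums $\eps\sum_kT_kh(u'_k|u_k)$ converge to $I$ as $\eps\to0$, uniformly in $y$. By Markov's inequality, for $T$ large and $\eps$ small, the event
\[
E=\cA\cap\Big\{\eps\sum\nolimits_k\Lambda^k\le I+\eta/2\Big\}
\]
satisfies $Q(E)\ge1/4$.

The event $E$ depends only on the observed spikes, and on their $\sigma$-field the density of $\widehat Q$ with respect to $\widehat P$ is $\exp(\sum_k\Lambda^k)$. With Relation~\eqref{eq:transfer} we get
\[
\tfrac14\le K_2\,\widehat Q(E)^{1/2},\qquad\widehat Q(E)\le e^{(I+\eta/2)/\eps}\widehat P(E),\qquad\widehat P(E)\le K_r\,P(E)^{1-1/r},
\]
where $\eps\log K_r\le CR\eps+2C_rH/T$. Therefore
\[
(1-1/r)\,\eps\log P(\cA)\ge-I-\eta/2-C_rH/T-C(1{+}R)\eps.
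\]
We conclude by taking $r$ large, then $T$ large, then $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Choose $\eta>0$ with $V^+(D)<a-2\eta$. The end point and the cost of a protocol are continuous in the starting point, and $\overline D$ is compact. So there are finitely many protocols $\zeta_1,\dots,\zeta_N$ and $\delta_0>0$ such that, for each $y\in\overline D$, one of them has cost less than $a-2\eta$ and ends at distance more than $\delta_0$ from $\overline D$. Let $H$ be their maximal duration. Fix $R$, and let $\delta_j$ be given by Lemma~\ref{lem:imit} for $\zeta_j$.

The laws $\P$ and $\P^{t_0,\zeta_j}$ agree on $\cF_{t_0}$. By Definition~\ref{def:impl}, Markov's inequality and Relation~\eqref{eq:moments}, the conditions of Lemma~\ref{lem:imit} hold for all $j$ outside an event of probability $C/R+o(1)$, uniformly in $t_0$. If $\tau>t_0$ and $j$ is the index associated with $Y(t_0)$, the event $\cA(t_0,\zeta_j,\delta_j)$ forces an exit from $D$. Hence
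\[
\P(t_0<\tau\le t_0+H/\eps)\ge e^{-(a-\eta)/\eps}\big(\P(\tau>t_0)-C/R-o(1)\big).
\]
Sum over $t_0=kH/\eps$, for $0\le k<\lfloor\eps e^{a/\eps}/H\rfloor$. The events on the left are disjoint, so
\[
\P(\tau>e^{a/\eps})\le\frac{e^{(a-\eta)/\eps}}{\lfloor\eps e^{a/\eps}/H\rfloor}+\frac CR+o(1).
\]
Let $\eps\to0$, and then $R\to\infty$.
\end{proof}

\section{Optimal Plasticity Kernels}\label{sec:opt}
We prove Theorems~\ref{th:lower} and~\ref{th:blind} together. It would not be enough to estimate the parameter by maximum likelihood and apply its drift. A fluctuation can make a wrong parameter the most likely one at a cost smaller than that of a full imitation. The kernel will act on an estimate only if this estimate beats every rival by the whole expected margin.

\subsection{Certified Parameters}
Let $\omega(\delta)$ be the largest variation of $h$ when each of its arguments moves by at most $\delta$. For $n\ge2$, let $U_n$ be a finite ordered subset of $U$ that comes within $1/n$ of every point of $U$, and put
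\[
\eta_n=2\omega(1/n)+2/n.
\]
By Proposition~\ref{prop:h}, there is an increasing sequence $T_n\ge n(n+\log|U_n|)$ such that, with $T=T_n$, the event
\[
E_n^u=\big\{|\Lambda_T(u|v)/T-h(u|v)|\le1/n\text{ for all }v\in U_n\big\}
\]
satisfies $\P^u(E^u_n)\ge1-1/n$ for all $u\in U$.

\begin{definition}
A point $v\in U_n$ is \emph{certified} by a block of observed spikes of length $T$ if, on this block,
\[
\Lambda_T(v|v')\ge T\big(h(v|v')-\eta_n\big)\quad\text{for all }v'\in U_n.
\]
\end{definition}

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(a)] On $E^u_n$, every $v\in U_n$ with $|v-u|\le1/n$ is certified, and every certified $v$ satisfies $h(u|v)\le2\eta_n$.
\item[(b)] For $v,v'\in U_n$, $\P^{v'}(v\text{ is certified})\le\exp\big({-}T(h(v|v')-\eta_n)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Lambda_T(v|v')=\Lambda_T(u|v')-\Lambda_T(u|v)$. On $E_n^u$, the quantity $\Lambda_T(v|v')/T$ is therefore within $2/n$ of $h(u|v')-h(u|v)$. If $|v-u|\le1/n$, this difference is at least $h(v|v')-2\omega(1/n)$, so $v$ is certified. If $v$ is any certified point, take $v'$ within $1/n$ of $u$. Then
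\[
-\eta_n\le\Lambda_T(v|v')/T\le\omega(1/n)-h(u|v)+2/n,
\]
which proves (a). Part (b) is Markov's inequality, since $\E^{v'}[\exp\Lambda_T(v|v')]=1$.
\end{proof}

\subsection{Definition of the Kernels}
Let $n$ be the largest integer with $\eps T_n^3\le1$, and $T=T_n$. Block $k$ is $(kT,(k{+}1)T]$. Put $y_k=Y(kT)$ and $y_{-1}=y^*$.

A point of $U_n$ is \emph{admissible} for block $k$ if it is within $1/n$ of $\kappa(y_k,\cZ)$. Block $k$ is \emph{accepted} if it certifies an admissible point, and $\hat u_k$ is then the first such point. On block $k{+}1$ we set
\[
\Gamma^\eps(\diff t)=
\begin{cases}
\Psi(\hat u_k)\diff t&\text{if block $k$ is accepted},\\
\Psi(\kappa(y_k,z_0))\diff t&\text{otherwise, for Theorem~\ref{th:lower}},\\
0&\text{otherwise, for Theorem~\ref{th:blind}}.
\end{cases}
\]
By convention, block $-1$ is not accepted. By induction $y_k$ is a function of past observed spikes, so this defines a plasticity kernel. In the setting of Theorem~\ref{th:blind} all points are admissible. The kernel then depends only on the previous block, and not on $Y$, $\sigma$ or $\kappa$.

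In the rest of this section $n$ is large, and $o(1)$ denotes a deterministic quantity tending to $0$ as $n\to\infty$, uniformly in $\eps\le T_n^{-3}$. The speed of $Y$ is at most $C\eps$. On a block $k$ with constant experiment $z$, the parameter thus stays within $1/T$ of $u_k=\kappa(y_k,z)$. By Relation~\eqref{eq:oneblock},
\begin{equation}\label{eq:typical}
\text{the probability, given $\cF_{kT}$, that $E_n^{u_k}$ fails on block $k$ is at most }Ce^{C|X(kT)|}n^{-1/2}.
\end{equation}

\subsection{The Kernels Implement $F$}
By Assumption~A-(b), the continuity of $h$ and the compactness of $U$, for every $\gamma>0$ there is a constant $C_\gamma$ such that
\begin{equation}\label{eq:obs}
|\Psi(u')-\Psi(u)|\le\gamma+C_\gamma\,h(u'|u),\qquad u,u'\in U.
\end{equation}
If $E_n^{u_k}$ holds on block $k$, Lemma~\ref{lem:cert}(a) shows that the block is accepted and that $h(u_k|\hat u_k)\le2\eta_n$. Hence $|\Psi(\hat u_k)-\Psi(u_k)|\le o(1)$. By Relations~\eqref{eq:typical} and~\eqref{eq:moments}, this fails with probability at most $Cn^{-1/2}$.

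Under $\P^{t_0,\zeta}$, only a bounded number of blocks are affected by a change of experiment, and each lasts $\eps T=o(1)$ on the slow timescale. The process $\widetilde Y(s)=Y(t_0{+}s/\eps)$ therefore satisfies, uniformly in $t_0$,
\begin{equation}\label{eq:track}
\E^{t_0,\zeta}\int_0^H\big|\widetilde Y'(s)-F(\widetilde Y(s),\zeta(s))\big|\diff s\le o(1).
\end{equation}
Gronwall's lemma shows that the mechanism implements $F$.

\subsection{A Supermartingale}
From now on the network is at rest, so $u_k=\kappa(y_k,z_0)$. For $\eta>0$, put
\[
g_k=T\big(h(\hat u_k|u_k)-3\eta\big)\ \text{ if block $k$ is accepted},\qquad g_k=0\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:super}
For every $\eta>0$ and all large enough $n$, we have, for all $k_0\ge0$ and $A>0$,
\[
\P\Big(\sup_{k>k_0}\sum_{k_0\le l<k}g_l\ge A\Big)\le Ce^{-A}.
\]
\end{lemma}
\begin{proof}
Write $S_k=S(kT)$. Let $v\in U_n$, and let $v'\in U_n$ be within $1/n$ of $u_k$. On block $k$ the parameter is within $2/n$ of $v'$. Lemma~\ref{lem:comp} and Lemma~\ref{lem:cert}(b) bound the conditional probability that $v$ is certified by
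\[
\exp\Big(C_0S_k+C_r(2T/n+1)-(1-1/r)\,T\big(h(v|v')-\eta_n\big)\Big),
\]
where $C_0$ does not depend on $r$. Fix $r\ge2$ with $r\ge2\sup h/\eta$. For large $n$ we get
\begin{equation}\label{eq:false}
\P(v\text{ is certified by block }k\mid\cF_{kT})\le\exp\big(C_0S_k-T(h(v|u_k)-\eta)\big).
\end{equation}
After increasing $C_0$, Relation~\eqref{eq:typical} shows that block $k$ is not accepted with conditional probability at most $Ce^{C_0S_k}n^{-1/2}$.

Write $S_{k+1}=e^{-T}S_k+S'_k$. By Relation~\eqref{eq:laplace}, each conditional exponential moment of $S'_k$ is bounded by a constant independent of $T$. We distinguish the possible values of $\hat u_k$. For each of them we use H\"older's inequality with exponent $r$ and Relation~\eqref{eq:false}. When the block is not accepted we use the Cauchy--Schwarz inequality. This gives
\[
\E\big[e^{g_k+2C_0S_{k+1}}\mid\cF_{kT}\big]\le e^{(2e^{-T}+1)C_0S_k}\Big(C_r|U_n|e^{-\eta T}+Cn^{-1/4}\Big).
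\]
For large $n$, the right-hand side is at most $e^{2C_0S_k}$. Hence $\exp(\sum_{k_0\le l<k}g_l+2C_0S_k)$ is a positive supermartingale. Its initial mean is bounded by Relation~\eqref{eq:moments}, and the maximal inequality concludes the proof.
\end{proof}

\subsection{The Lifetime}
Relation~\eqref{eq:obs} and Gronwall's lemma have the following consequence.
\begin{quote}
$(*)$\quad For all $H_0,\rho>0$ there is $c_0>0$ such that the trajectory of any protocol with duration at most $H_0$ and cost at most $c_0$ stays within $\rho$ of the resting trajectory with the same starting point.
\end{quote}

We first check that $V^-(D)>0$. By asymptotic stability, there are $\rho$ and $H_0$ such that resting trajectories from the closed ball $B(y^*,\rho)$ stay at distance more than $2\rho$ from $D^c$, and are in $B(y^*,\rho/2)$ at time $H_0$. Apply $(*)$, with $\rho/2$, on successive intervals of length $H_0$. A protocol of any duration, with cost at most $c_0$ and starting in $B(y^*,\rho)$, stays at distance more than $\rho$ from $D^c$. So $V^-(D)\ge c_0$.

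Now let $0<a<a'<V^-(D)$. We choose the constants in the following order.
\begin{itemize}
\item Take $\rho>0$ such that no protocol with cost at most $a'$ leads from $B(y^*,\rho)$ to within $\rho$ of $D^c$. The set $K=\{y:\dist(y,D^c)\ge\rho\}$ is a compact subset of the basin of $y^*$.
\item By asymptotic stability and $(*)$, take $H_0$ and $c_0$ such that every protocol with duration $H_0$ and cost at most $c_0$ leads from $K$ into $B(y^*,\rho/2)$.
\item Put $H=\lceil a'/c_0\rceil H_0$ and $\eta=(a'-a)/(6(H{+}1))$.
\end{itemize}
Let $t>0$. By Lemma~\ref{lem:super}, outside an event of probability $C(1{+}t)e^{-a/\eps}$,
\begin{equation}\label{eq:good}
\eps\sum_{k_0\le l<k}g_l<a\quad\text{for all }0\le k_0\le t/T\text{ and all }k>k_0.
\end{equation}
We show that Relation~\eqref{eq:good} implies $\tau>t$ when $n$ is large.

In the setting of Theorem~\ref{th:blind}, the process $Y$ is constant on each block that follows a non-accepted block, because $b=0$. We delete these blocks from the time axis. In the setting of Theorem~\ref{th:lower} nothing is deleted. Let $\widetilde Y$ be the resulting path, on the slow timescale.

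To each remaining block $k{+}1$ we assign an experiment $z$. If block $k$ is accepted, we take $z$ with $|\hat u_k-\kappa(y_k,z)|\le1/n$. Otherwise we take $z_0$. This defines a piecewise constant function $\zeta$ with
\[
\big|\widetilde Y'-F(\widetilde Y,\zeta)\big|\le o(1).
\]
On block $k{+}1$, the quantity $J(\widetilde Y,\zeta)$ is within $o(1)$ of $h(\hat u_k|u_k)$ if block $k$ is accepted, and is zero otherwise. Consider an interval of length at most $H$ that begins before real time $t$. It meets at most $H/(\eps T)+2$ blocks. By Relation~\eqref{eq:good}, on this interval,
\[
\int J(\widetilde Y(s),\zeta(s))\diff s\le a+3\eta(H{+}1)+o(1)=\frac{a+a'}2+o(1).
\]

Suppose that $\widetilde Y\in B(y^*,\rho)$ at the beginning of the interval, and let $y(\cdot)$ be the exact trajectory of $\zeta$ from this point. By Gronwall's lemma $|\widetilde Y-y|\le o(1)$ on the interval. For large $n$, this distance is at most $\rho/2$ and the cost of $y$ is at most $a'$. Hence $y$ stays in $K$ and $\widetilde Y$ stays in $D$.

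If the interval has length $H$, one of its $\lceil a'/c_0\rceil$ consecutive subintervals of length $H_0$ has cost at most $c_0$. At the end of that subinterval $y\in B(y^*,\rho/2)$, so $\widetilde Y\in B(y^*,\rho)$. We can start again from there. Since $\widetilde Y(0)=y^*$, it follows by induction that $\tau>t$. We have proved that, for large $n$ and all $t>0$,
\begin{equation}\label{eq:life}
\P(\tau\le t)\le C(1+t)e^{-a/\eps}.
\end{equation}
As $a<V^-(D)$ is arbitrary, Theorems~\ref{th:lower} and~\ref{th:blind} follow.\qed

\medskip\noindent{\bf Remark.}
Relations~\eqref{eq:track} and~\eqref{eq:life} hold uniformly in $\eps\le T_n^{-3}$, so $n$ may be kept fixed as $\eps\to0$. In the setting of Theorem~\ref{th:blind}, every exponent below $V^-(D)$ is thus reached by a kernel with finite memory that does not depend on $\eps$. The price is an error in Relation~\eqref{eq:track}, which can be made arbitrarily small.

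\section{Examples}\label{sec:ex}
Assumptions~A are in force in this section.

\subsection{A Scalar Weight}
\begin{proposition}\label{prop:1D}
Let $q=1$ and $D=(c_-,c_+)$. Suppose that for each $y\in[y^*,c_+]$ some experiment has $F(y,z)>0$, and that for each $y\in[c_-,y^*]$ some experiment has $F(y,z)<0$. Then $V^-(D)$ and $V^+(D)$ are both equal to~\eqref{eq:1D}.
\end{proposition}
\begin{proof}
Let $\pi_+$ and $\pi_-$ be the two integrands in~\eqref{eq:1D}. They are finite and upper semi-continuous on their closed intervals, hence bounded. Along any protocol, $J\ge\pi_+(y)\dot y$ when $\dot y>0$. Crossing $[y^*{+}\rho,c_+{-}\rho]$ upwards therefore costs at least the integral of $\pi_+$ over this interval. The same holds on the left, so $V^-(D)$ is at least~\eqref{eq:1D}.

Conversely, take a continuous function $f$ on $\R$ with $f>\pi_+$ on $[y^*,c_+]$, whose integral over this interval is arbitrarily close to that of $\pi_+$. Each point of $[y^*,c_+]$ has a neighborhood on which one experiment satisfies $F>0$ and $J<fF$. By compactness, finitely many of these experiments can be chained. They lead from any point close to $y^*$ to a point beyond $c_+$, with cost at most $\int_{y^*}^{c_+}f$ up to an arbitrarily small error. The same construction works on the left. Resting brings any point of $D$ close to $y^*$, and the points $c_\pm$ can be pushed out of $\overline D$ at an arbitrarily small cost. So $V^+(D)$ is at most~\eqref{eq:1D}.
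\end{proof}

\subsection{Models with Exponential Filtering}
We say that $y^*$ is \emph{locally controllable} if, for every $\eta>0$, the closure of $\{\varphi^\zeta_H(y^*):I(y^*,\zeta)\le\eta\}$ is a neighborhood of $y^*$.

\begin{proposition}\label{prop:control}
\begin{enumerate}
\item[(a)] Suppose that $y^*$ is locally controllable. Let $(D_s)$ be sets satisfying Assumption~A-(c), indexed by an interval, with $\overline{D_s}\subset D_{s'}$ for $s<s'$. Then $V^-(D_s)=V^+(D_s)$ for all but countably many $s$.
\item[(b)] For the filtered model~\eqref{eq:filter}, suppose that $M$ is $\mathcal C^1$ near $y^*$ with $(\partial_{\omega_p}M,\partial_{\omega_d}M)(y^*)\ne0$. Suppose also that $\Psi(\kappa(y^*,z_0))$ is in the interior of the convex hull of $\Psi(\kappa(y^*,\cZ))\subset\R^2$. Then $y^*$ is locally controllable.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $s<s'$, $a>V^-(D_{s'})$ and $\eta>0$. There are points $y$, arbitrarily close to $y^*$, from which a protocol with cost less than $a$ leaves $\overline{D_s}$. The same protocol works from a neighborhood of $y$. If $y$ is close enough to $y^*$, this neighborhood contains a point reached from $y^*$ with cost at most $\eta$. Since $\overline{D_s}$ is in the basin of $y^*$, we get $V^+(D_s)\le a+\eta$. Hence
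\[
V^-(D_s)\le V^+(D_s)\le V^-(D_{s'}).
\]
Equality holds at every interior continuity point of the monotone function $s\mapsto V^-(D_s)$.

(b) For $y$ near $y^*$, the convex hull of $\Psi(\kappa(y,\cZ))$ contains a fixed ball centered at $\Psi(\kappa(y^*,z_0))$. Consider the system
\[
\dot\omega=-\alpha\omega+v(s),\qquad\dot w=M(\omega,w),
\]
with $\omega=(\omega_p,\omega_d)$ and $v$ in this ball. By rapid alternation of experiments, protocols approximate uniformly all its trajectories that stay near $y^*$. Its linearization at $y^*$ satisfies Kalman's rank condition, because $v$ acts on both coordinates of $\omega$ and $\nabla_\omega M(y^*)\ne0$. A $\mathcal C^1$ system whose linearization at an equilibrium is controllable reaches a neighborhood of the equilibrium in arbitrarily small time, with arbitrarily small controls~\cite{Sontag}. The cost is at most the duration multiplied by $\sup h$.
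\end{proof}

\subsection{A Bound Independent of the Size of the Network}
Let $\phi(x,y)=x\log(x/y)-x+y$, and recall that $\phi(x,y)\le(x-y)^2/(2\min(x,y))$. Relative entropy decreases when hidden spikes are discarded. Hence
\begin{equation}\label{eq:full}
h(u'|u)\le\limsup_{t\to\infty}\frac1t\,\E^{u'}\int_0^t\sum_{i\in G}\phi\big(\lambda_i^{u'}(s),\lambda_i^u(s)\big)\diff s,
\end{equation}
where both intensities are computed along the same spikes. There is equality when $O=G$.

\begin{corollary}\label{cor:size}
Consider a single plastic synapse $j\to i$, with all other parameters fixed, so that $U$ is an interval of weights. Let $\diff W=\eps\,\Gamma(\cN_O)(\diff t)$ for a scalar regular kernel with mean drift $\Psi$, the network using the projection of $W$ on $U$. Let $c_-<w^*<c_+<w_1$ be points of $U$ such that $\Psi>0$ on $(c_-,w^*)$, $\Psi<0$ on $(w^*,c_+)$ and $\Psi(w_1)>0$. If $W(0)=w^*$, the exit time from $(c_-,c_+)$ satisfies $\P(\tau>e^{a/\eps})\to0$ for all
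\[
a>\frac{\|\partial_x\beta_i\|_\infty^2\,(B^2+B/2)}{6\nu}\cdot\frac{(w_1-w^*)^3}{\Psi(w_1)}.
\]
\end{corollary}
\begin{proof}
Let $\cZ$ consist of the resting condition and all clamps. By Proposition~\ref{prop:regular}, the rule implements $F$ for this family. Along a given configuration, changing the weight from $w$ to $w_1$ changes only $X_i$. The change is at most $|w_1-w|\int_{(0,s)} e^{-(s-v)}\cN_j(\diff v)$, and this integral has second moment at most $B^2+B/2$. By Relation~\eqref{eq:full},
\[
h(w_1|w)\le\frac{\|\partial_x\beta_i\|_\infty^2(B^2+B/2)}{2\nu}\,(w_1-w)^2.
\]
The first integrand in~\eqref{eq:1D} is at most $h(w_1|w)/\Psi(w_1)$. Theorem~\ref{th:upper} and Proposition~\ref{prop:1D} give the result.
\end{proof}
No stimulation appears in this statement. A rule whose bistability comes only from spikes has to infer its own weight from them, and this limits its stability. The bound holds for every pairing scheme and STDP curve that gives a regular kernel.

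\subsection{The Gain over a Classical Rule}
Observe one input neuron, a Poisson process with rate $\theta\in[1/2,2]$, with $\theta=1$ at rest. Consider the pre-synaptic rule with decay
\[
\diff W=\eps\big({-}W\diff t+\cN_{\rm pre}(\diff t)\big),
\]
and $D=(1{-}c,1{+}c)$ with $0<c<1/2$. Here $F(w,\theta)=\theta-w$ and $J=\phi(\theta,1)$. The rule implements $F$ for all rates in $[1/2,2]$. Taking $\theta=2w-1$ in~\eqref{eq:1D} shows that its lifetime exponent is at most $c^2$.

Suppose that only the responses to the rates $1/2$, $1$ and $2$ are required. By Proposition~\ref{prop:1D}, the optimal exponent is
\[
\min\Big(\phi(2,1)\log\frac1{1-c},\ \phi(1/2,1)\log\frac1{1-2c}\Big)\ge0.3\,c.
\]
The ratio between the optimal exponent and that of the classical rule is therefore unbounded as $c\to0$.

\subsection{Several Plastic Synapses}
Take $N$ disjoint copies of a network with one plastic synapse, as in Proposition~\ref{prop:1D}, with optimal exponent $V$. Submit all of them to the same experiment. If each synapse sees only its own pair of neurons, Theorem~\ref{th:upper} applied to one copy bounds the exponent of the first failure by $V$. If a common kernel observes all pairs and sets all weights to the same value, then $h$ is multiplied by $N$, and Theorem~\ref{th:lower} gives the exponent $NV$.

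With several plastic synapses, the optimal kernel therefore cannot in general be chosen local to each synapse. We do not determine the best exponent over such local rules when the plastic synapses interact.

\appendix
\section{Classical Plasticity Kernels}
Let $I_k=(k,k{+}1]$. For a family $m$ of spike trains, $\vartheta_sm$ denotes its restriction to $(s,\infty)$, shifted back to the origin.

\begin{definition}\label{def:regular}
A kernel $\Gamma$ is \emph{regular} if there are $C,\gamma>0$ and $d\ge1$ such that, with $A_k(m)=\sum_{l=0}^ke^{-\gamma(k-l)}(1+m(I_l))^d$, for all integers $0\le j\le k$,
\[
|\Gamma(m)|(I_k)\le CA_k(m),\qquad\big|\Gamma(m)(I_k)-\Gamma(\vartheta_{k-j}m)(I_j)\big|\le Ce^{-\gamma j}A_k(m).
\]
\end{definition}

The all-to-all, nearest neighbor, suppression and triplet kernels of~\cite{RV1} are regular when their STDP functions are bounded by a decaying exponential. So is the spike-based version of the voltage rule given there. Indeed, each update is a product of at most three factors of linear growth, and deleting the spikes older than $j$ changes it by an exponentially small amount times a polynomial in the spike counts.

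Calcium-based kernels started from zero concentration are regular when their readout is Lipschitz or is a threshold at a positive level. In the second case, the concentration crosses the threshold at a fixed positive speed between spikes. A perturbation $\Delta$ of the concentration thus changes the time spent above the threshold in $I_k$ by at most $C\Delta(1+m(I_k))$.

Averaging principles for two neurons and Markovian kernels are proved in~\cite{RV2,RV3}. We need one for networks that is uniform in the starting time.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Write $\Gamma_k=\Gamma(\cN_O)(I_k)$. By Poisson domination, all moments of $A_k(\cN_O)$ are bounded, uniformly in $k$ and in the parameter process.

\smallskip\noindent{\sc Mean drift.}
Work under $\P^u$. Let $l\le k$ and $j=\lfloor(k-l)/2\rfloor$. Up to an error $Ce^{-\gamma j}$ in $L^2$, the variable $\Gamma_k$ equals $\Gamma(\vartheta_{k-j}\cN_O)(I_j)$. Couple the network with a copy restarted from $0$ at time $l$. Lemma~\ref{lem:coupling} and the Cauchy--Schwarz inequality give
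\[
\big\|\E^u[\Gamma_k\mid\cF_l]-\E^u[\Gamma_{k-l}]\big\|_2\le Ce^{-c(k-l)}.
\]
Taking expectations shows that $(\E^u[\Gamma_k])$ is a Cauchy sequence. Its limit $\Psi(u)$ satisfies
\begin{equation}\label{eq:mix}
\big\|\E^u[\Gamma_k\mid\cF_l]-\Psi(u)\big\|_2\le Ce^{-c(k-l)},\qquad\E^u\Big|\frac1T\sum_{k<T}\Gamma_k-\Psi(u)\Big|^2\le\frac CT,
\end{equation}
for integers $T\ge1$. The second bound follows from the first by expanding the square.

\smallskip\noindent{\sc Lipschitz property.}
Let $u_s=u+s(u'-u)$. Along a fixed configuration,
\[
|\partial_s\log\lambda_i(t)|\le C|u'-u|\,(1+S(t-)).
\]
We can differentiate $\cL$ under the integral, by dominated convergence. This gives
\[
\partial_s\E^{u_s}[\Gamma_k]=\sum_{l\le k}\E^{u_s}[\Gamma_kM_l],\qquad M_l=\sum_i\int_{I_l}\partial_s\log\lambda_i(t)\,\big(\cN_i(\diff t)-\lambda_i(t)\diff t\big).
\]
The variable $M_l$ is centered and $\cF_{l+1}$-measurable, and $\|M_l\|_2\le C|u'-u|$. In the $l$th term we may therefore replace $\Gamma_k$ by $\E^{u_s}[\Gamma_k\mid\cF_{l+1}]-\Psi(u_s)$. By Relation~\eqref{eq:mix}, the sum is at most $C|u'-u|$ in norm, uniformly in $k$. Hence $\Psi$ is Lipschitz.

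\smallskip\noindent{\sc Observability.}
Suppose that $\Psi(u')\ne\Psi(u)$, and let $\rho>0$. By Relation~\eqref{eq:mix}, there are $T$ and an event $E$ of the observed spikes in $(0,T]$ with $\P^u(E)\le\rho$ and $\P^{u'}(E^c)\le\rho$. Let $E_n$ be the event that $E$ occurs on at least half of the first $n$ blocks of length $T$. In the restarted networks, $E_n$ has probability at most $(4\rho)^{n/2}$ for the parameter $u$, and so does $E_n^c$ for $u'$. By Lemma~\ref{lem:comp} with $r=2$ and $\delta=0$,
\[
\max\big(\P^u(E_n),\P^{u'}(E_n^c)\big)\le(4\rho)^{n/4}e^{Cn},
\]
with $C$ independent of $T$. This is at most $e^{-n}$ if $\rho$ is small. Since $\P^{u'}(E_n)\to1$, Proposition~\ref{prop:h} gives
\[
\P^u(E_n)=\E^{u'}\big[e^{-\Lambda_{nT}(u'|u)}\mathbf 1_{E_n}\big]\ge\exp\big({-}nT(h(u'|u)+o(1))\big).
\]
Hence $h(u'|u)\ge1/T>0$.

\smallskip\noindent{\sc Averaging.}
Work under $\P^{t_0,\zeta}$ and fix an integer $T$. All the estimates below are uniform in $t_0$ and $k$. Consider a block $(kT,(k{+}1)T]$ with constant experiment $z$, and let $u_k=\kappa(Y(kT),z)$.

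The oscillation of $Y$ on the block is $O(\eps T)$ in $L^2$. So, with probability tending to $1$ as $\eps\to0$, the parameter stays within $1/T$ of $u_k$. By regularity, the mass that $\Gamma(\cN_O)$ gives to the block differs from $\Gamma(\vartheta_{kT}\cN_O)((0,T])$ by $O(1)$ in $L^2$, and both are $O(T)$ in $L^2$. Relations~\eqref{eq:mix}, \eqref{eq:oneblock} and~\eqref{eq:moments} then give
\[
\lim_{T\to\infty}\ \limsup_{\eps\to0}\ \sup_{t_0,k}\ \E^{t_0,\zeta}\Big|\frac1T\,\Gamma(\cN_O)\big((kT,(k{+}1)T]\big)-\Psi(u_k)\Big|=0.
\]
Over the $O(1/(\eps T))$ blocks of the protocol, replacing $Y$ by $Y(kT)$ in the coefficients produces a total error $O(\eps T)$ in $L^1$. The largest oscillation of $Y$ on one of these blocks tends to $0$ in probability, by the $L^2$ bound. This takes care of incomplete blocks and of those where the experiment changes. Therefore
\[
\sup_{s\le H}\Big|Y(t_0{+}s/\eps)-Y(t_0)-\int_0^sF\big(Y(t_0{+}v/\eps),\zeta(v)\big)\diff v\Big|\longrightarrow0
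\]
in probability, uniformly in $t_0$. Gronwall's lemma concludes the proof.
\end{proof}

\end{document}
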